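# Near-Quadratic Quantum Query Lower Bounds for Low-Rank Correlated Equilibria of General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Zhang showed that, for fixed $\varepsilon$, an $\varepsilon$-correlated equilibrium (CE) of a two-player game with $n$ actions can be prepared with $\tilde O(\sqrt n)$ quantum queries. As an $n\times n$ matrix, their equilibrium has polylogarithmic rank. We show that the speedup does not survive a bound on the rank that is independent of the accuracy. For every fixed $r\ge1$ and $\delta>0$ there is a constant $\varepsilon=\varepsilon(r,\delta)>0$ such that producing even one sample from an $\varepsilon$-CE of rank at most $r$ takes $\Omega(n^{2-\delta})$ quantum queries. This nearly matches the cost of reading the whole game. It covers equilibria generated from a bounded number of shared random bits or entangled qubits. Our main tool is a reduction that removes the correlation from a low-rank CE. The reduction also shows that, for every fixed $r$, finding an exact CE of rank at most $r$ in an explicitly given two-player game is PPAD-complete.

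## 1 Introduction

**Motivations.** Correlation makes equilibria easier to find. A Nash equilibrium of a two-player game is PPAD-hard to compute [3, 4], and for a small constant error a randomized algorithm needs $n^{2-o(1)}$ payoff queries to find one [5]. A correlated equilibrium [2] is the solution of a linear program, and for fixed $\varepsilon$ an $\varepsilon$-CE can be found with $\tilde O(n)$ queries [6, 7]. Li, Wang and Zhang [1] reduced this to $\tilde O(\sqrt n)$ quantum queries and proved a nearly matching lower bound. Their algorithm outputs a quantum state whose measurement gives each player a recommendation.

How much correlation does such an algorithm need? A natural measure is the *rank* of the joint distribution, viewed as an $n\times n$ matrix. Rank one means independent play, so a rank-one $\varepsilon$-CE is an $\varepsilon$-Nash equilibrium. A mixture of $r$ product distributions has rank at most $r$. Local measurements on a shared quantum state of local dimension $d$ give rank at most $d^2$; see [8, 9] for this view of correlation as a resource. The output of [1] is a mixture of polylogarithmically many product distributions. Since rank-one equilibria always exist, one may hope that a few shared bits or qubits suffice for a fast algorithm at every constant accuracy.

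The closest earlier work is that of Anagnostides, Kalavasis and Sandholm [10]. They prove lower bounds for CE that are uniform mixtures of few product distributions. Their bounds allow growing rank, but concern subconstant $\varepsilon$ and a restricted class of algorithms based on sum-of-squares relaxations. Hardness of sparse equilibria is also known for Markov games [11], games of incomplete information [12] and multilinear games on polytopes [13], where a player has exponentially many pure strategies. For two-player normal-form games and any fixed $r\ge2$, we know of no earlier PPAD-hardness result and no near-quadratic query lower bound at constant accuracy, even for classical algorithms.

**Contributions.** We add a rank constraint to the state preparation problem of [1].

**Problem 1.** Given a quantum oracle for a two-player game with $n$ actions per player and payoffs in $[0,1]$, prepare with probability at least $2/3$ a state
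$$\sum_{a,b}\sqrt{q(a,b)}\,|a\rangle|b\rangle|\psi_{a,b}\rangle,$$
where the $|\psi_{a,b}\rangle$ are arbitrary unit vectors and $q$ is an $\varepsilon$-CE of rank at most $r$.

**Theorem 1.** *For every integer $r\ge1$ and every $\delta>0$ there is a constant $\varepsilon=\varepsilon(r,\delta)>0$ for which Problem 1 requires $\Omega(n^{2-\delta})$ quantum queries. The bound holds even if the algorithm returns only one sample from $q$.*

Table 1 compares this with known bounds. Section 4.3 derives two consequences.

**Corollary 1.** *For every fixed $d$ and $\delta>0$ there is a constant $\varepsilon>0$ for which $\Omega(n^{2-\delta})$ queries are needed to prepare an $\varepsilon$-CE as a pure state of Schmidt rank at most $d$ across a cut separating the two action registers.*

**Corollary 2.** *For every function $\varepsilon(n)\to0$ there is a function $r(n)\to\infty$ for which Problem 1 requires $n^{2-o(1)}$ queries.*

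At $\varepsilon=1/\log\log n$, for example, the algorithm of [1] uses $n^{1/2+o(1)}$ queries. The rank constraint raises this to its fourth power.

| Reference | Setting | Rank | Accuracy | Query complexity |
|---|---|---|---|---|
| [6, 7] | classical | $\operatorname{polylog}n$ | any constant | $\tilde O(n)$ |
| [1] | quantum | $\operatorname{polylog}n$ | any constant | $\tilde O(\sqrt n)$ |
| [5] | classical | $1$ | small absolute constant | $n^{2-o(1)}$ |
| this paper | quantum | any fixed $r$ | constant $\varepsilon(r,\delta)$ | $\Omega(n^{2-\delta})$ |

*Table 1: Computing an $\varepsilon$-CE of a two-player game. The input has $2n^2$ entries.*

The same reduction applies when the game is given explicitly.

**Theorem 2.** *For every fixed $r\ge1$, computing the matrix of an exact CE of rank at most $r$ in a two-player game with rational payoffs in $[0,1]$ is PPAD-complete. It remains PPAD-hard at accuracy $n^{-C}$ for some $C=C(r)$.*

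**Techniques.** The reduction attaches a label to every action. Alice's label is a forecast of Bob's behavior, and Bob is paid for guessing her label. The original game counts only when the labels agree. A CE of the new game therefore contains a CE of the original game for each label that is matched often enough.

Labels belong to $r$ stages, and a forecast concerns Bob's play in earlier stages. Suppose correlation survives at some stage. Then Alice has two recommendations with the same forecast of earlier stages but different beliefs about the current one. If this happens at every stage, the differences of these beliefs are linearly independent, and the rank exceeds $r$. Hashing keeps the forecasts short enough to preserve the exponent of $n$. Using successive stages to exhaust limited correlation is in the spirit of [11, 12], where players learn from the history of a repeated game. Kakade and Foster [14] used shared forecasts to obtain Nash equilibria.

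We apply the reduction to a game that encodes a hidden line of nearly $n^2$ vertices. Each vertex's pointers are secret-shared among many cells, which obstructs Grover search much as in the $k$-sum problem [18]. The analysis combines the hybrid argument [16] with the Fourier view of queries [17]. The game moves forward along the line and backward beside it, as in the construction of Hirsch, Papadimitriou and Vavasis [15]. The simulation of a network by two players and the averaging over shifted thresholds follow [3, 4].

**Open questions.**

- Our accuracy depends on the rank: in Theorem 1, $1/\varepsilon$ is a tower of exponentials of height $O(r)$. We therefore do not show that the polylogarithmic rank in [1] is optimal. Does one constant $\varepsilon$ work for every $r$?
- Does the lower bound hold for coarse correlated equilibria? Our forecasts rely on deviations that depend on the recommendation.
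- With a fixed number $m>2$ of players, does bounded rank force $n^{m-\delta}$ queries?

## 2 Preliminaries

### 2.1 Game theory

Player 1 is Alice and player 2 is Bob. We use payoffs $u_i$, so the losses of [1] are $1-u_i$.

**Definition 1.** A distribution $\mu$ on action pairs is an *$\varepsilon$-CE* if neither player gains more than $\varepsilon$ in expectation by applying a fixed map to their recommended action. Its *rank* is the real rank of the matrix $(\mu(a,b))_{a,b}$.

Randomized maps gain no more than deterministic ones. For a recommendation $\alpha$ of positive probability, the conditional law $\mu(\cdot\mid\alpha)$ of the opponent's action is its *belief*. Rescaling payoffs from $[-3,3]$ to $[0,1]$ divides $\varepsilon$ by six.

We use a variant of the standard hide-and-seek gadget [4, 19]. Each action of player $i$ contains a *slot* $s_i$ and a *probe* $\rho_i$, which names a slot of the opponent. Each player's slots have a target distribution $p$. Let $\operatorname{seek}(\rho,s)=p(\rho)-\mathbf 1[\rho=s]$. Player $i$ receives
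$$\operatorname{seek}(\rho_i,s_{-i})-\operatorname{seek}(\rho_{-i},s_i)+\text{bonus}_i,\tag{1}$$
where the bonus does not depend on the probes. For a recommendation $\alpha$ of player $i$, let
$$\Delta(\alpha)=\max_s\big(p(s)-\mu(s_{-i}=s\mid\alpha)\big)\ge0 .$$

**Lemma 1.** *If each bonus lies in an interval of length $\xi$, then every $\varepsilon$-CE has $\mathbb E\Delta\le\xi+2\varepsilon$ for both players.*

*Proof.* Player $i$ can replace the probe by the best one, so $\mathbb E\Delta\le\mathbb E\operatorname{seek}(\rho_i,s_{-i})+\varepsilon$. The opponent can keep their probe and redraw their slot from $p$. This makes the last expectation zero and costs at most $\xi$ in bonus. Hence $\mathbb E\operatorname{seek}(\rho_i,s_{-i})\le\xi+\varepsilon$. ∎

**Lemma 2.** *If $\mu$ has rank at most $r$, there is a measure $Y$ on Bob's actions, of total mass at most $r$, such that $\mu(\cdot\mid\alpha)\le Y$ pointwise for every recommendation $\alpha$ of Alice.*

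*Proof.* Among Alice's beliefs choose a basis of their span with maximum volume, that is, a barycentric spanner [20]. By Cramer's rule every belief has coefficients in $[-1,1]$ in this basis. Let $Y$ be the sum of the basis. ∎

### 2.2 Quantum computing

An oracle for a function $f$ acts as $|x\rangle|z\rangle\mapsto|x\rangle|z\oplus f(x)\rangle$. For a game, $x$ specifies a player and an action pair, and $f(x)$ encodes the payoff. Controlled queries are allowed, and all other operations are free. The success probability in Problem 1 is over the algorithm's randomness and intermediate measurements. For lower bounds we defer these measurements to the end.

## 3 Removing correlation from low-rank equilibria

This section gives the reduction. Its analysis is in Appendix A.

**Definition 2.** A distribution $\nu$ on $\mathcal A\times\mathcal B$ is *$\eta$-homogeneous* if some distribution $y$ on $\mathcal B$ satisfies $\mathbb E_{a\sim\nu}\|\nu(\cdot\mid a)-y\|_\infty\le\eta$.

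**Theorem 3.** *Fix $r\ge1$. Let $\eta\in(0,1]$, and let $G$ be a game with payoffs in $[0,1]$ and action sets $\mathcal A,\mathcal B$ of size at most $N$. There are numbers $\varepsilon,\omega>0$ and a game $\hat G$ with payoffs in $[0,1]$ that have the following properties.*

1. *An action of $\hat G$ consists of an action of $G$, a label and a probe. A payoff of $\hat G$ is a known function of the action pair and the corresponding payoff of $G$.*
2. *For every $\varepsilon$-CE of $\hat G$ of rank at most $r$, there is a label that the players use simultaneously with probability at least $\omega$. Conditioned on this event, their $G$-actions form an $\eta$-homogeneous $\eta$-CE of $G$.*

*Either of the following size guarantees can be met.*

*(a) The number of actions and $1/\varepsilon$ are polynomial in $N$ and $1/\eta$. For integer $1/\eta$, the construction takes time polynomial in $1/\eta$ and the size of $G$.*

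*(b) For fixed $\eta$ and $\gamma\in(0,1]$ and all large $N$, there are $O(N^{1+\gamma})$ actions, and $\varepsilon,\omega$ depend only on $r,\eta,\gamma$.*

### 3.1 Construction

We define stages $k=1,\dots,r$ in order. An *item* of stage $k$ is a pair $(\lambda,b)$, where $\lambda$ is a label of an earlier stage and $b\in\mathcal B\cup\{\star\}$. It stands for the event that Bob uses label $\lambda$ and, unless $b=\star$, the $G$-action $b$. Let $D_k$ be the set of items, so $D_1=\emptyset$. At most two items occur at any action of Bob.

Stage $k$ has a set $I_k$ of seeds, a set $Z_k$ of buckets, hash functions $h_\iota:D_k\to Z_k$ for $\iota\in I_k$, and parameters $\sigma_k,B_k$. All are specified below. Put
$$g_k=\frac{\eta^2\sigma_k}{128r^2},\qquad M_k=\Big\lceil\frac{2\,r!}{g_1\cdots g_k\,\omega_1\cdots\omega_{k-1}}\Big\rceil,\qquad p_k=\frac1{r|I_k|},\qquad \omega_k=\frac{p_k^2}{16B_k^2}.\tag{2}$$
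A *report* is a nonnegative vector indexed by $Z_k$ whose entries are multiples of $1/M_k$ and sum to at most $4$. Let $\Theta_k$ be the set of reports. A *slot* is a pair $s=(k,\iota)$ and has target probability $p_k$. A *label* of stage $k$ is a pair $\lambda=(s,\theta)$ with $\theta\in\Theta_k$.

The hash functions must have the following property.

> **Isolation.** Fix nonnegative weights on $D_k$ of total at most $2r$, and at most $r$ items. For at least a $\sigma_k$ fraction of the seeds, each chosen item shares its bucket with other items of total weight at most $1/(2M_k)$.

For (a), a seed is a list of at most $r$ distinct items. It maps a listed item to its position and every other item to $0$. Take $Z_k=\{0,\dots,r\}$, $\sigma_k=1/|I_k|$ and $B_k=|\Theta_k|\le(4M_k+1)^{r+1}$. The seed that lists the chosen items isolates them. By induction on $k$, all sizes and inverse parameters are polynomial in $N$ and $1/\eta$.

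For (b), take $\sigma_k=1/2$, which determines $M_k$, and take $B_k=2^{10rM_k}$. Let $Z_k$ be the smallest field of characteristic two with at least $N^{\gamma/(4M_k)}$ elements. Then
$$|\Theta_k|\le(|Z_k|+1)^{4M_k}=O(N^\gamma).$$
By induction, $|D_k|\le N^3$ for large $N$. We can therefore represent the items by distinct polynomials over $Z_k$ of degree less than $e=\lceil12M_k/\gamma\rceil$. The seeds are $8r^2eM_k$ distinct field elements, and hashing is evaluation. Two items collide with probability at most $e/|I_k|$. The expected colliding weight, summed over the chosen items, is thus at most $2r^2e/|I_k|=1/(4M_k)$. Markov's inequality gives isolation. Neither $|I_k|$ nor any parameter in (2) depends on $N$.

For a slot $s=(k,\iota)$ and an action $\beta$ of Bob, let $F_s(\beta)\in\mathbb R^{Z_k}$ count, in each bucket of $h_\iota$, the items that occur at $\beta$. Set
$$M=\max_kM_k,\qquad p_*=\min_kp_k,\qquad\omega=\min_k\omega_k,\qquad\zeta=\frac{\eta\,\omega\,p_*}{400M^2}.$$

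**Definition 3 (The game $\hat G$).** Suppose the players use labels $\lambda_i=(s_i,\theta_i)$ and $G$-actions $a,b$, and let $\beta$ be Bob's whole action. Their payoffs are given by (1), with
$$\begin{aligned}\text{bonus}_1&=-\zeta\,\|\theta_1-F_{s_1}(\beta)\|_2^2+\zeta^2\,\mathbf 1[\lambda_1=\lambda_2]\,u_1(a,b),\\ \text{bonus}_2&=\zeta\,\mathbf 1[\lambda_1=\lambda_2]+\zeta^2\,\mathbf 1[\lambda_1=\lambda_2]\,u_2(a,b).\end{aligned}$$
The squared norm is at most $20$, so the payoffs lie in $[-3,3]$. Rescale them to $[0,1]$ and take $\varepsilon=\zeta^3/6$.

### 3.2 Proof of Theorem 2

Finding a $1/N$-approximate Nash equilibrium of an $N\times N$ game $G$ with payoffs in $[0,1]$ is PPAD-hard [3]. Apply Theorem 3(a) with $\eta=1/(3N^2)$. Let $\nu$ be the conditional distribution it provides, with marginals $x,\bar y$.

Homogeneity gives $\|\nu-x\otimes y\|_1\le N\eta$, and hence $\|\nu-x\otimes\bar y\|_1\le2N\eta$. The gain of a deviation is the expectation of a function with values in $[-1,1]$. So $(x,\bar y)$ is a Nash equilibrium with error at most $\eta+2N\eta\le1/N$. We find such a pair by testing every label. Since $\varepsilon$ is inverse polynomial, this proves hardness.

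For membership, an exact Nash equilibrium is a rank-one CE, and finding one is in PPAD [3]. ∎

## 4 Quantum lower bounds

We now construct games whose homogeneous equilibria are hard to sample. The lemmas of this section are proved in Appendix B.

### 4.1 A secret-shared line

Fix an integer $P\ge10^4$. Let $S$ be a large power of two, and let $\Sigma$ be the set of *words* of $\log_2S$ bits. Constants in asymptotic notation may depend on $P$. Set
$$\Omega=\Sigma^P\times\Sigma^P,\qquad\ell=16P+1,\qquad c=2P\ell,\qquad L=S^{2P-1}.$$
The elements of $\Omega$ are *cells*, each with a row and a column. A tuple $x\in\Omega^\ell$ consists of $c$ words $x^1,\dots,x^c$.

**Definition 4 (Hard table).** Fix a public tuple $x_0$ of $\ell$ distinct cells. Choose $x_1,\dots,x_L\in\Omega^\ell$ uniformly, subject to all $\ell(L+1)$ cells being distinct. Call $x_0,\dots,x_L$ the *keys*, and put $x_{-1}=x_0$ and $x_{L+1}=x_L$. For a table $T:\Omega\to\Sigma^{4c}$, let $T[x]$ be the XOR of its entries at the $\ell$ cells of $x$. Choose $T$ uniformly subject to
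$$T[x_t]=(x_t,x_t,x_{t-1},x_{t+1})\qquad(0\le t\le L).\tag{3}$$

The instance is *proper* if it satisfies two conditions. First, any two keys agree in at most $c/P$ word positions. Second, $T[x]$ begins with $(x,x)$ only when $x$ is a key.

**Lemma 3.** *The instance is proper with probability $1-O(1/S)$.*

**Lemma 4.** *A quantum algorithm making at most $L-2$ queries to $T$ outputs the word $x_L^1$ with probability $O(1/S)$.*

### 4.2 The hard game

The game enforces a fixed point of the following *step rule*. Its input is a nonnegative vector $w$ on $\{0,\dots,L\}$, extended by zero. It chooses a *window* of four consecutive integers with maximum weight $W$, breaking ties arbitrarily. If $W\ge0.98$, its *center* $s$ is the $w$-weighted mean of the window, rounded to the nearest integer.

- If $W\ge0.99$, the rule *advances* and outputs $\min(s+1,L)$.
- If $0.98\le W<0.99$, it *retreats* and outputs $\max(s-1,0)$.
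- If $W<0.98$, it *resets* and outputs $0$.

**Lemma 5.** *Let $\pi$ be a distribution on $\{0,\dots,L\}$. Suppose every point of its support is an output of the step rule on some $w$ with $\|w-\pi\|_\infty\le10^{-3}$. Then $\pi$ is the point mass at $L$.*

We build a network of *nodes*. Each node belongs to one player and has a set of possible *values*. Its reward is a sum of terms, each depending on its own value and the value of one opposing node. A *wire* is a fixed word-valued function of a node's value. There are three kinds of node.

**Gates.** A gate has at most $P$ input wires from opposing nodes. Its value contains one word per input, and it earns one point for each input it copies correctly. Its outgoing wires can compute any function of these words.

**Readers.** A reader belongs to Alice and has a value in $\Sigma^P\times\Sigma$. The first $P$ words form a row and are rewarded as in a gate. A designated $P$-input gate of Bob supplies a column. The reader earns one further point if its last word equals a designated word of $T(\text{row},\text{column})$.

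**Rounders.** The network has $J=2P^2c$ *copies*, indexed by $j=0,\dots,J-1$. For each $i\in[c]$, copy $j$ has a rounder of Alice and a one-input gate $o_{j,i}$ of Bob, called an *output node*. The value of rounder $(j,i)$ is a multiset of at most $P$ words, with multiplicities $\mathsf m$. For each $j'$, if $o_{j',i}$ has value $z$, the rounder earns
$$\frac1J\Big(P\,\mathsf m(z)-\sum_{z'\in\Sigma}\ \sum_{g=1}^{\mathsf m(z')}(g+j/J)\Big).\tag{4}$$

Each copy connects its rounders to its output nodes by an acyclic circuit of gates and readers. Given multisets $\mathsf m_1,\dots,\mathsf m_c$, the circuit applies the step rule to
$$w_t=\min_{i\in[c]}\mathsf m_i(x_t^i)/P\tag{5}$$
and outputs the key with the resulting index.

On proper instances, a fixed circuit whose size depends only on $P$ can do this. It forms all tuples that take one word from each multiset; there are at most $P^c$. It computes $T[x]$ for each tuple and so recognizes exactly the keys with $w_t>0$. From each such key it follows the pointers four steps in both directions, recognizing the ends by their self-pointers. Together with the public key $x_0$, this reveals every window of positive weight and every possible output. The remaining work consists of equality tests, selections, and arithmetic on integers bounded in terms of $P$.

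We insert one-input gates so that every wire passes between the players. We then add idle nodes until each player has the same number $K$ of nodes. The number $K$ and the range of the rewards depend only on $P$.

**Definition 5 (Hard instance).** In the game $G_T$, an action consists of a node, a value for that node and a probe. Payoffs are given by (1), with nodes as slots and uniform targets. The bonus is $\xi$ times the reward that the chosen node earns from the opponent's chosen node, where $\xi>0$ is a small constant. Payoffs are then rescaled from $[-3,3]$ to $[0,1]$.

Each player has $O(S^{P+1})$ actions. Each payoff depends on at most one cell of $T$, and the action pair determines that cell.

**Lemma 6.** *There are $\xi,\eta>0$, depending only on $P$, such that the following holds for all large $S$ and every proper instance. In every $\eta$-homogeneous $\eta$-CE of $G_T$, Bob plays an output node with value $x_L^1$ with probability at least $1/(2K)$.*

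### 4.3 Proof of Theorem 1 and its corollaries

Take $P=\max\{10^4,\lceil5/\delta\rceil\}$. Apply Theorem 3(b) to $G_T$, with $\eta$ from Lemma 6 and $\gamma=1/(P+1)$. The resulting game has at most $CS^{P+2}$ actions per player, and $C,\varepsilon,\omega$ depend only on $r$ and $\delta$.

Given a large $n$, choose the largest $S$ with $CS^{P+2}\le n$. Duplicate actions until each player has exactly $n$. Merging duplicates preserves the $\varepsilon$-CE property and does not increase rank.

Suppose an algorithm solves Problem 1, or its one-sample version, with $Q$ queries. We simulate it with $2Q$ queries to $T$, computing and uncomputing one cell per payoff query. We then measure Bob's action and return its value if it is at an output node.

By Lemma 3, Theorem 3 and Lemma 6, the result equals $x_L^1$ with probability at least
$$\big(1-O(1/S)\big)\cdot\frac23\cdot\frac{\omega}{2K}.$$
This is bounded away from zero as $S$ grows. Lemma 4 therefore forces $2Q>L-2$ for large $S$. Finally,
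$$L=\Theta\big(n^{(2P-1)/(P+2)}\big)=\Omega(n^{2-\delta}).\qquad∎$$

For Corollary 1, restrict Alice's measurement operators $E_a$ to the support of her reduced state, which has dimension at most $d$. The row $q(a,\cdot)$ is a linear function of the Hermitian matrix $E_a$, so $q$ has rank at most $d^2$. The same argument covers local measurements on any mixed state in which one player's system has dimension $d$.

For Corollary 2, choose increasing integers $n_j$ such that, for all $n\ge n_j$, we have $\varepsilon(n)\le\varepsilon(j,1/j)$ and Theorem 1 gives at least $n^{2-2/j}$ queries. Put $r(n)=j$ for $n_j\le n<n_{j+1}$.

## Appendix A. Technical details of the reduction

We prove property 2 of Theorem 3; the other claims were checked in Section 3.1. We work with the payoffs before rescaling. Let $\mu$ be a $\zeta^3$-CE of rank at most $r$, and let $Y$ be the measure from Lemma 2. Write $R_\lambda$ for the event $\lambda_1=\lambda_2=\lambda$.

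### A.1 Consequences of the incentive constraints

**Slots.** Each bonus lies in an interval of length $21\zeta$. By Lemma 1, $\mathbb E\Delta\le23\zeta$ for both players. In particular, Alice uses each slot of stage $k$ with probability at least $p_k-23\zeta$.

**Forecasts.** For a recommendation $\alpha$ of Alice with label $(s,\theta)$ of stage $k$, let $f(\alpha)=\mathbb E[F_s(\beta)\mid\alpha]$. Call $\alpha$ *honest* if $\|\theta-f(\alpha)\|_\infty\le2/(3M_k)$.

Round each coordinate of $f(\alpha)$ to the nearest multiple of $1/M_k$. No coordinate more than doubles and $\|f(\alpha)\|_1\le2$, so the result is a report. It minimizes the expected squared error in every coordinate. For a dishonest $\alpha$ it lowers that error by at least $(4/9-1/4)/M_k^2\ge1/(6M^2)$.

Switching to this report costs Alice at most $\zeta^2$ elsewhere. Hence $\Pr[\text{dishonest}]\le6M^2(\zeta+\zeta^2)\le12M^2\zeta$.

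Call $\alpha$ *good* if it is honest and $\Delta(\alpha)\le p_*/2$. The probability $\kappa$ that $\alpha$ is not good is at most $12M^2\zeta+46\zeta/p_*$. Therefore
$$23\zeta+\kappa\le81M^2\zeta/p_*\le\eta\omega/4.\tag{6}$$

**Guesses.** Bob can replace his report by a fixed $\theta'$ whenever his slot is $s$. This gives
$$\sum_\theta\mu(R_{(s,\theta)})\ge\mu\big(\lambda_1=(s,\theta'),\ s_2=s\big)-2\zeta.\tag{7}$$

**Play in $G$.** A player can modify their $G$-action only when their label is $\lambda$. The gain is $\zeta^2\mu(R_\lambda)$ times the gain in $G$ conditioned on $R_\lambda$. If $\mu(R_\lambda)\ge\omega$, the conditional law of the $G$-actions is thus an $\eta$-CE, because $\zeta/\omega\le\eta$.

It remains to find such a label whose conditional law is $\eta$-homogeneous. Suppose there is none.

### A.2 One new direction per stage

For $k=1,\dots,r$ we construct recommendations $\alpha_k,\alpha_k'$, an event $d_k$ and a number $U_k$. The event $d_k$ is an item of every later stage. Abbreviate $p=p_k$ and $\tau=\sigma_k/(8r^2)$.

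**Choosing a slot.** Give each item $d\in D_k$ the weight $Y(d)$. These weights total at most $2r$. At least $\sigma_k|I_k|$ seeds isolate $d_1,\dots,d_{k-1}$. Since $Y$ has mass at most $r$, one of the corresponding slots $s=(k,\iota)$ satisfies
$$Y(s_2=s)\le\frac r{\sigma_k|I_k|}=\frac p{8\tau}.\tag{8}$$

**Counting reports.** Good recommendations in slot $s$ use at most $B_k$ reports. In case (a) this holds by definition. In case (b), an honest report is positive only on buckets $z$ with $f(\alpha)_z\ge1/(3M_k)$. Such a bucket has weight at least $1/(3M_k)$, so it belongs to a fixed set of at most $6rM_k$ buckets. There are at most $\binom{6rM_k+4M_k}{4M_k}\le2^{10rM_k}$ reports supported on this set.

**Choosing a label.** For each of these reports $\theta$, define
$$X_\theta=\mu\big(\alpha\text{ good},\ \lambda_1=(s,\theta)\big),\qquad m_\theta=\mu\big(\alpha\text{ good},\ R_{(s,\theta)}\big),\qquad U_\theta=Y\big(\lambda_2=(s,\theta)\big).$$
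Let $X=\max_\theta X_\theta$. By (6), $X\ge(p-23\zeta-\kappa)/B_k\ge p/(2B_k)$.

A good recommendation gives probability at least $p/2$ to $s_2=s$. Apply (7) to the report attaining $X$. Using (6) and $Xp/4\ge\omega$, we get
$$\sum_\theta m_\theta\ge\frac{Xp}2-2\zeta-\kappa\ge\frac{Xp}4\ge\sum_\theta\Big(\tau XU_\theta+\frac{Xp}{8B_k}\Big),$$
where the last inequality uses (8). Some $\theta$ therefore satisfies both
$$m_\theta\ge\tau XU_\theta\qquad\text{and}\qquad m_\theta\ge\frac{Xp}{8B_k}\ge\omega_k.\tag{9}$$
Fix $\lambda=(s,\theta)$ and put $U_k=U_\theta$. Since $Y$ dominates every belief, $U_k\ge\mu(R_\lambda)\ge\omega_k$.

**Choosing two recommendations.** Call $\alpha$ *typical* if it is good, has label $\lambda$, and satisfies $\mu(\lambda_2=\lambda\mid\alpha)\ge\eta\tau U_k/4$. By (6) and (9), the other recommendations contribute at most
$$\kappa+X\eta\tau U_k/4\le\eta\,\mu(R_\lambda)/2$$
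to $\mu(R_\lambda)$.

Suppose the laws of Bob's $G$-action given $(\alpha,R_\lambda)$, for typical $\alpha$, were pairwise within $\eta/2$ in the sup norm. Take $y$ to be one of them. Conditioned on $R_\lambda$, the expected distance to $y$ would be at most $\eta/2+\eta/2$. By convexity this remains true when we condition only on Alice's $G$-action, so the conditional law would be $\eta$-homogeneous. We assumed that it is not.

Hence there are typical $\alpha_k,\alpha_k'$ and $b\in\mathcal B$ with $|v/u-v'/u'|>\eta/2$. Here $u,v$ are the probabilities of $(\lambda,\star)$ and $(\lambda,b)$ given $\alpha_k$, and $u',v'$ are the same probabilities given $\alpha_k'$. Since $v'\le u'$,
$$\Big|\frac vu-\frac{v'}{u'}\Big|\le\frac{|v-v'|+|u-u'|}u.$$
One of the two events $(\lambda,\star)$ and $(\lambda,b)$, which we call $d_k$, thus satisfies
$$|\mu(d_k\mid\alpha_k)-\mu(d_k\mid\alpha_k')|\ge\eta u/4\ge g_kU_k.\tag{10}$$

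Now let $j<k$ and $z=h_\iota(d_j)$. The two recommendations are honest and carry the same report, so $|f(\alpha_k)_z-f(\alpha_k')_z|\le4/(3M_k)$. By isolation, $f(\alpha)_z-\mu(d_j\mid\alpha)$ lies in $[0,1/(2M_k)]$ for both of them. It follows that
$$|\mu(d_j\mid\alpha_k)-\mu(d_j\mid\alpha_k')|\le2/M_k\qquad(j<k).\tag{11}$$

### A.3 The rank contradiction

Define the $r\times r$ matrix
$$E_{kj}=\frac{\mu(d_j\mid\alpha_k)-\mu(d_j\mid\alpha_k')}{U_j}.$$
Alice's beliefs span a space of dimension at most $r$, and each has total mass one. Their differences therefore span a space of dimension at most $r-1$. The rows of $E$ are images of such differences under one linear map, so $\det E=0$.

On the other hand, $|E_{kj}|\le1$, because both probabilities lie in $[0,U_j]$. By (10), $|E_{kk}|\ge g_k$. By (11) and (2),
$$|E_{kj}|\le\frac2{M_k\omega_j}\le\frac{g_1\cdots g_k}{r!}\qquad(j<k).$$

Consider a permutation other than the identity, and let $k$ be its largest non-fixed point. It sends $k$ to a smaller index. Its term in the determinant has absolute value at most
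$$\frac{g_1\cdots g_k}{r!}\prod_{j>k}|E_{jj}|\le\frac1{r!}\prod_{j=1}^r|E_{jj}|.$$
There are only $r!-1$ such terms, so $\det E\ne0$. This contradiction proves Theorem 3. ∎

## Appendix B. Technical details of lower bounds

### B.1 Proof of Lemma 3

For $t'<t$ and large $S$, the law of $x_t$ given $x_{t'}$ has density at most $2$ with respect to the uniform law on $\Sigma^c$. The two keys agree in more than $c/P=2\ell$ positions with probability at most $2^{c+1}S^{-2\ell}$. There are at most $S^{4P}$ pairs of keys and $2\ell>32P$, so the first condition fails with probability $O(1/S)$.

Now fix the keys and a tuple $x$ that is not a key. If $x$ is a reordering of a key, then $T[x]$ begins with that key, which differs from $x$. Otherwise, consider the cells that appear an odd number of times in $x$. This set is nonempty because $\ell$ is odd, and it does not contain all the cells of any key. Thus $T[x]$ is uniform and begins with $(x,x)$ with probability $S^{-2c}$. A union bound over the $S^c$ tuples completes the proof. ∎

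### B.2 Proof of Lemma 4

Let the algorithm make $Q\le L-2$ queries. Regard its state after $j$ queries as a vector-valued function $\psi_j$ on the set of all tables. Then $\psi_0$ is constant and $\psi_j=V_j\psi_{j-1}$, where $V_j$ applies a query followed by a fixed unitary. The operator $V_j$ preserves the norm at each table.

Expand such functions in the characters of the additive group of tables. The *support* of a character is the set of cells on which it depends. Applying $V_j$ changes supports by at most one cell.

Fix the keys, and let $C_t$ be the set of cells of $x_t$. Let $\mathcal D_j$ be the uniform distribution on tables satisfying (3) for $t\le j$, and let $\|\cdot\|_j$ be its $L^2$ norm. The true distribution is $\mathcal D_L$, while $\mathcal D_j$ depends only on $x_0,\dots,x_{j+1}$.

Let $\Pi_t$ delete the characters whose support has at least $8P$ cells in $C_t$. Write $\Pi_{>j}=\prod_{t>j}\Pi_t$. We use two facts.

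**Fact 1.** Let $j<j'$. If every character of $\varphi$ has at most $8P$ cells in each $C_t$ with $j<t\le j'$, then $\|\varphi\|_j=\|\varphi\|_{j'}$.

Indeed, a product of two such characters involves at most $16P=\ell-1$ cells of each of these blocks. The blocks are independent, and any $\ell-1$ entries of a block are jointly uniform with or without its constraint.

**Fact 2.** Group the characters of $\varphi$ by their support outside $C_0\cup\dots\cup C_j$. The groups are orthogonal under $\mathcal D_j$. For $t>j$, the operator $\Pi_t$ keeps or deletes whole groups and is therefore an orthogonal projection.

This holds because the entries outside $C_0\cup\dots\cup C_j$ are uniform and independent of each other and of the remaining entries.

Define
$$\varphi_0=\psi_0,\qquad\varphi_j=\Pi_{j+1}V_j\varphi_{j-1},\qquad\tilde\varphi_j=\Pi_{>j}\varphi_j=\Pi_{>j+1}\varphi_j.$$
The function $\varphi_j$ depends on the keys only through $x_0,\dots,x_{j+1}$, and its supports have size at most $j$. Facts 2 and 1 give, by induction,
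$$\|\varphi_j\|_j\le\|V_j\varphi_{j-1}\|_j=\|\varphi_{j-1}\|_j=\|\varphi_{j-1}\|_{j-1}\le1.$$

Condition on $x_0,\dots,x_{j+1}$. Each later key is a uniform tuple of distinct cells from a set of size at least $|\Omega|/2$. It has at least $8P$ cells in a given set of size at most $L$ with probability at most $2^\ell(2/S)^{8P}$. Put $\chi=\big(L\,2^\ell(2/S)^{8P}\big)^{1/2}$. By Fact 2 and a union bound over the later keys,
$$\mathbb E\|(1-\Pi_{>j+1})\varphi_j\|_j^2\le\chi^2,\qquad\mathbb E\|(1-\Pi_{>j+1})V_{j+1}\varphi_j\|_j^2\le\chi^2.\tag{12}$$
The expectations are over the keys. The first bound holds for $j\le Q$ and the second for $j<Q$.

The error made in one step is
$$V_{j+1}\tilde\varphi_j-\tilde\varphi_{j+1}=(1-\Pi_{>j+1})V_{j+1}\varphi_j-V_{j+1}(1-\Pi_{>j+1})\varphi_j.$$
On the left, every character has at most $8P$ cells in each $C_t$ with $t>j$. By Fact 1, the error has the same norm under $\mathcal D_L$ as under $\mathcal D_j$. By (12), its root mean square over the keys is at most $2\chi$. The operators $V_j$ are isometries under $\mathcal D_L$, so summing over the steps gives
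$$\big(\mathbb E\|\psi_Q-\tilde\varphi_Q\|_L^2\big)^{1/2}\le2Q\chi.$$

Let $\Gamma$ project the algorithm's output register onto $x_L^1$. By Fact 1,
$$\|\Gamma\tilde\varphi_Q\|_L=\|\Gamma\tilde\varphi_Q\|_Q\le\|\Gamma\varphi_Q\|_Q+\|(1-\Pi_{>Q+1})\varphi_Q\|_Q.$$
Both $\varphi_Q$ and $\mathcal D_Q$ are determined by $x_0,\dots,x_{Q+1}$. Given these keys, $x_L^1$ takes each value with probability at most $2/S$. Hence $\mathbb E\|\Gamma\varphi_Q\|_Q^2\le2/S$. Combining the bounds,
$$\sqrt{\Pr[\text{output}=x_L^1]}\le\sqrt{2/S}+(2Q+1)\chi=\sqrt{2/S}+O(S^{-P}).\qquad∎$$

### B.3 Proof of Lemma 5

Consider all runs of the rule on inputs within $10^{-3}$ of $\pi$. The weights of a window under $w$ and under $\pi$ differ by at most $0.004$.

A run that does not reset uses a window $I$ with $\pi(I)\ge0.976$. Its weighted mean is within $12\cdot10^{-3}/0.98<0.02$ of the $\pi$-mean of $I$. If $I'$ is another such window, then $\pi(I\setminus I')\le0.024$. The $\pi$-means of $I$ and $I\cap I'$ therefore differ by at most $3\cdot0.024/0.976<0.08$. So the means of any two such runs differ by less than $0.2$. All centers lie in $\{s,s+1\}$, where $s$ is the smallest center. Every center also lies between the least and greatest points of the support of $\pi$.

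Suppose some run advances. Then some window has $\pi$-weight at least $0.986$, so no run resets. The support of $\pi$ is thus contained in the window $\{s-1,\dots,s+2\}$. This window has $\pi$-weight one, so every run advances. Every support point, and hence every center, is then at least $\min(s+1,L)$. This forces $s=L$, and $\pi$ is the point mass at $L$.

Suppose no run advances, and let $t$ be the greatest support point. Every output is at most $\max(t-1,0)$, so $t=0$. But then every run has $W\ge0.996$ and advances, a contradiction. ∎

### B.4 Proof of Lemma 6

Take $\eta=\xi^2$, and let $\nu$ be an $\eta$-homogeneous $\eta$-CE of $G_T$. In this proof, $o(1)$ denotes a quantity that tends to zero with $\xi$, uniformly in $S$, $T$ and $\nu$. A statement holds for *almost every* recommendation if it fails with probability $o(1)$.

**Beliefs.** For a node $v$, let $\nu_v$ be the law of its value given that $v$ is played. For a recommendation $a$ of the opponent, put $\nu_v^a(z)=K\,\nu(\text{node }v,\text{ value }z\mid a)$. The *score* of a value at the node of $a$ is its total reward against the measures $\nu_v^a$. Then:

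1. Each node is played with probability $1/K+o(1)$. For almost every $a$, each $\nu_v^a$ has mass $1+o(1)$. Both claims follow from Lemma 1.
2. Almost every recommendation uses a value whose score is within $o(1)$ of the best. Before rescaling, the expected bonus is $\xi/K$ times the score. So the expected deficit in score is at most $6K\eta/\xi$.
3. For almost every recommendation $a$ of Alice, $\|\nu_v^a-\nu_v\|_\infty=o(1)$ for all of Bob's nodes $v$. To see this, note that homogeneity holds with error $2\eta$ when $y$ is Bob's marginal. Then sum over the $K$ probes and use item 1.

Say that $v$ *settles* at $z$ if $\nu_v(z)=1-o(1)$. In that case, Markov's inequality and item 1 show that almost every $\nu_v^a$ is within $o(1)$ of the point mass at $z$ in $\ell_1$.

Suppose all the nodes feeding a gate or reader settle. Against their settled values, the correct value earns every available point, and every other value loses at least one. By item 2, the node settles at the correct value. The circuits are acyclic and have constant size. So if all rounders of a copy settle, its output nodes settle at the circuit's output.

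**Rounders.** Let $\bar\nu_i=\frac1J\sum_j\nu_{o_{j,i}}$. By (4) and items 1 and 3, for almost every recommendation at rounder $(j,i)$, the score of each multiset $\mathsf m$ is
$$\sum_z\sum_{g=1}^{\mathsf m(z)}\big(P\bar\nu_i(z)-g-j/J\big)+o(1).$$
The error is uniform in $\mathsf m$, since a multiset has at most $P$ elements. The sum is maximized by
$$\mathsf m_{j,i}(z)=\max\{0,\lfloor P\bar\nu_i(z)-j/J\rfloor\}.$$
This multiset has at most $P$ elements and satisfies $\bar\nu_i-2/P\le\mathsf m_{j,i}/P\le\bar\nu_i$.

Call copy $j$ *regular* if $|P\bar\nu_i(z)-g-j/J|\ge1/(2J)$ for all $i$, all $z$ and all integers $g\ge1$. In a regular copy, each maximizer is unique with a gap of at least $1/(2J)$, so the rounders settle.

A pair $(i,z)$ spoils at most one copy, and it can do so only if $\bar\nu_i(z)>1/(2P)$. At most $2Pc=J/P$ copies are therefore irregular.

**The fixed point.** The output nodes of each regular copy settle at some key. Let $\pi$ be the distribution of its index over the regular copies, and put $q_i(z)=\sum_t\pi_t\mathbf 1[x_t^i=z]$. Then $\|\bar\nu_i-q_i\|_\infty\le1/P+o(1)$.

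Distinct keys agree in at most a $1/P$ fraction of the positions. Averaging over $i$ gives
$$\pi_t\le\min_iq_i(x_t^i)\le\pi_t+1/P.$$
The vector (5) used by each regular copy thus satisfies $\|w-\pi\|_\infty\le3/P+o(1)$. This is below $10^{-3}$ once $\xi$ is a sufficiently small constant.

By Lemma 5, every regular copy outputs $x_L$. For any one such copy $j$, Bob plays $o_{j,1}$ with value $x_L^1$ with probability $1/K-o(1)\ge1/(2K)$. ∎
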